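# On the Universality of Sparse Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph networks owe their approximation power to high order tensors, and an order $k$ tensor on $n$ vertices has $n^k$ entries. We ask how many of these entries universality requires, for graphs with no $K_h$ minor and arbitrary real vertex and edge features. Dense networks need $n^{\Omega(h^2)}$ entries on this class. Our main result is that $2^{\mathrm{poly}(h)}n^{O(1)}$ entries suffice, where the exponent of $n$ is an absolute constant. The entries are selected equivariantly, within the same time bound. As a consequence, isomorphism of $K_h$-minor-free graphs can be decided in time $2^{\mathrm{poly}(h)}n^{O(1)}$. The previously known fixed-parameter algorithm came with no explicit dependence on $h$. The proof rests on a theorem about first order message passing: once $\mathrm{poly}(h)$ canonically chosen vertices are marked, the vertices it fails to single out no longer contain a given highly connected part of the graph.

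## 1. Introduction

A standard way to learn a function of graphs is to alternate permutation equivariant linear layers with entrywise activations. Maron, Fetaya, Segol and Lipman (2019) proved that such networks are universal when the tensor order is high enough, and that a high order can be unavoidable. They asked when cheaper networks suffice, and pointed to efficient high order layers as a goal.

One way to lower the cost is to restrict the graphs. The separation power of an order $k$ network is governed by the Weisfeiler–Leman (WL) hierarchy (Maron, Ben-Hamu, Serviansky and Lipman, 2019; Geerts, 2020). Grohe (2017) proved that a bounded level of this hierarchy identifies all graphs with no $K_h$ minor. Grohe and Kiefer (2019) proved a linear bound in the genus, and remarked that even an exponential bound in $h$ would be major progress. For planar graphs the level is at most three (Kiefer, Ponomarenko and Schweitzer, 2019), and in fact two (García et al., 2026). However, the order must grow with $h$, so no bound on the order can remove $h$ from the exponent of $n$.

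A second way is to store only some entries of each tensor, as in the sparse and subgraph networks of Morris et al. (2022) and Qian et al. (2022). Restricting the entries generally costs expressive power. We show that on minor-free graphs a suitable selection costs none, and makes the exponent of $n$ an absolute constant.

Such a selection is also an isomorphism test, and the closest earlier work concerns that problem. Grohe, Neuen and Wiebking (2023) test isomorphism of $K_h$-minor-free graphs in time $n^{\mathrm{polylog}(h)}$. Lokshtanov, Pilipczuk, Pilipczuk and Saurabh (2022) achieve time $f(h)n^{O(1)}$, without an explicit bound on $f$. We obtain $f(h)=2^{\mathrm{poly}(h)}$ by an argument that does not use their result. The idea of running WL on an invariant family of vertex sets is due to Otachi and Schweitzer (2014). Lokshtanov et al. (2017) constructed such a family for bounded treewidth.

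We proceed in three steps. First, we construct the selection and prove universality, assuming a rigidity theorem for message passing. Second, we record the lower bound for dense networks. Last, we prove the rigidity theorem, which is the main technical part of the paper.

## 2. Preliminaries and main results

We write $\mathrm{poly}(h)$ for a quantity bounded by a fixed polynomial in $h$. The notation $a\ll b$ means that $b$ is a sufficiently large fixed polynomial in $a$ and $h$. A construction is *invariant* if it commutes with graph isomorphisms.

**Definition 1.** An *input* is a simple graph $G$ on $[n]$ with a feature vector in $\mathbb R^a$ on each vertex and on each direction of each edge. It is stored as an order two tensor whose first channel is the adjacency matrix. The set of inputs with no $K_h$ minor is $\mathcal G_{n,h}$. The group $S_n$ acts on it by relabeling vertices.

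**Definition 2.** A *selection policy* of order $k$ assigns to each graph an invariant nonempty family of vertex sets of size at most $k-3$, called *supports*. A tuple of length at most $k$ is *selected* if all but at most three of its entries lie in one support.

**Definition 3.** A *sparse invariant network* keeps tensors of orders $0,\dots,k$ that are stored only at selected tuples. Initially each tuple holds its equality pattern and the input entries on all its pairs. A linear layer combines a bias and three equivariant maps, with arbitrary mixing of channels:

- permuting the indices;
- copying the entry at $\bar a$ to every selected tuple $\bar av$;
- summing into $\bar a$ the entries at all selected tuples $\bar av$.

Linear layers alternate with a continuous non-polynomial activation. The output is an MLP applied to the order zero channels.

These networks are continuous and $S_n$-invariant. One channel has as many entries as there are selected tuples. Our main result is:

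**Theorem 1.** *For every $h$ there is a selection policy of order $\mathrm{poly}(h)$ on $K_h$-minor-free graphs that selects $2^{\mathrm{poly}(h)}n^{O(1)}$ tuples and is computable in time $2^{\mathrm{poly}(h)}n^{O(1)}$. Its sparse invariant networks approximate every continuous invariant function on $\mathcal G_{n,h}$, uniformly on compact sets.*

Throughout, the constant in $n^{O(1)}$ is independent of $h$. The same construction gives:

**Theorem 2.** *Isomorphism of $K_h$-minor-free graphs can be decided in time $2^{\mathrm{poly}(h)}n^{O(1)}$.*

Sparsity is essential:

**Theorem 3.** *For $n\ge h^2$, dense invariant networks that are universal on $\mathcal G_{n,h}$ use tensors of order $\Omega(h^2)$.*

**Color refinement.** A partition of the vertices is *equitable* if, for all classes $A,B$, all vertices of $A$ have equally many neighbors in $B$. Color refinement, the combinatorial form of first order message passing, computes the coarsest equitable refinement of a coloring and orders its classes canonically. To *mark* a set $P$ is to give each of its vertices its own color. We write $\mathrm{cl}(P)$ for the set of vertices in singleton classes after marking $P$ and refining. Features are ignored here.

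**Linked sets and walls.** Let $N(B)$ be the set of neighbors of $B$ outside $B$, and let $N[B]=B\cup N(B)$. We use the standard inequalities

$$|N(A\cap B)|+|N(A\cup B)|\le |N(A)|+|N(B)|,\tag{1}$$

$$|N(A\setminus N[B])|+|N(B\setminus N[A])|\le |N(A)|+|N(B)|.\tag{2}$$

A set $X$ is *$q$-linked* if, whenever $|Z|<q$, some component $\beta_X(Z)$ of $G-Z$ contains more than two thirds of $X$. It is *well-linked* if, whenever $|Z|<|X|/3$, some component of $G-Z$ contains all but at most $|Z|$ vertices of $X$. Equivalently, every separation of order $z<|X|/3$ has a side containing at most $z$ vertices of $X$. This can be tested with $2^{O(|X|)}$ minimum cut computations.

An *$R$-wall* $W$ is a subdivided hexagonal grid with $R$ rows and $R$ columns. For $|Z|<R$, let $\beta_W(Z)$ be the component of $G-Z$ containing the rows and columns that avoid $Z$. Two linked sets or walls *agree to order $q$* if their components $\beta(Z)$ coincide whenever $|Z|<q$. An $m$-subwall agrees with its wall to order $m$.

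Our result on message passing is:

**Theorem 4.** *There is $r=\mathrm{poly}(h)$ with the following property. Given a $K_h$-minor-free graph $G$ and an ordered well-linked set $X$ of $3r$ vertices, one can compute invariantly, in time $2^{\mathrm{poly}(h)}n^{O(1)}$, a set $S$ of $\mathrm{poly}(h)$ vertices such that no well-linked set of $G-\mathrm{cl}(X\cup S)$ of size at least $3r$ agrees with $X$ to order $r$ in $G$.*

**Results that we use.**

- **(R1)** Average degree at least $d$ forces a $K_h$ minor, for some $d=O(h\sqrt{\log h})$ (Kostochka, 1984; Thomason, 1984). We fix this $d$.
- **(R2)** A graph of treewidth at least $4q$ has a $q$-linked set. If $X$ is $q$-linked and $R\ll q$, then some $R$-wall agrees with $X$ to order $R$, and one can be found in time $2^{\mathrm{poly}(|X|)}n^{O(1)}$. This is the polynomial grid theorem of Chekuri and Chuzhoy (2016). For this form see Kawarabayashi, Thomas and Wollan (2020) and Gorsky, Seweryn and Wiederrecht (2025, §2.3).
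- **(R3)** The *compass* of a wall is its perimeter together with the component, after the perimeter is deleted, that contains the rest of the wall. A wall is *flat* if its compass has no two disjoint paths joining opposite corners. If $G$ has no $K_h$ minor and $m\ll R$, every $R$-wall has an $m$-subwall that is flat after deleting $\mathrm{poly}(h)$ vertices outside it (Kawarabayashi, Thomas and Wollan, 2018). Subwalls of a flat wall are flat, and disjoint ones have disjoint compasses (Robertson and Seymour, 1995, §9).
- **(R4)** For $C\subseteq V(G)$, consider the inclusion-maximal connected sets $B\subseteq C$ with $|N(B)|<\rho$. Each vertex lies in at most $4^\rho$ of them, and they can be listed in time $4^\rho n^{O(1)}$. This is the bound on important separators (Marx, 2006; Chen, Liu and Lu, 2009).
- **(R5)** For some $t=\mathrm{poly}(h)$, every connected $K_h$-minor-free graph has a vertex color class $F$ of 3-WL with the following property. Mark any $v\in F$, and then alternately run 3-WL and mark all vertices in classes of size at most $t$. Eventually all of $F$ is marked (Neuen, 2022).
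- **(R6)** For a graph of treewidth at most $w$ one can compute, in time $2^{\mathrm{poly}(w)}n^{O(1)}$, an invariant family of sets of size $\mathrm{poly}(w)$ that contains all bags of some tree decomposition (Lokshtanov et al., 2017).

## 3. Sparse networks universality

Theorem 1 reduces to separating non-isomorphic inputs. The next definition describes what it means for separation to fail.

**Definition 4.** A *back-and-forth relation* between $G,G'\in\mathcal G_{n,h}$ is a relation $\approx$ between their selected tuples of equal length. It relates the empty tuples, and whenever $\bar a\approx\bar b$:

- **(E1)** The map $a_i\mapsto b_i$ preserves equality, adjacency and features. Corresponding reorderings and subtuples are related.
- **(E2)** There is a bijection $f$ from $\{v:\bar av\text{ selected}\}$ to $\{w:\bar bw\text{ selected}\}$ with $\bar av\approx\bar bf(v)$ for all $v$.

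**Proposition 1.** *There is a selection policy with the bounds of Theorem 1 for which any two inputs admitting a back-and-forth relation are isomorphic.*

The proof has four parts, and $r$ is the number from Theorem 4.

(i) We compute a small invariant family of well-linked sets that represents every highly connected part of the graph.

(ii) We arrange the separations between these sets into a nested structure.

(iii) We show that bounded treewidth remains between nested separations after marking, and we define the supports.

(iv) We build an isomorphism by induction along the nested structure.

### 3.1. Proof of Proposition 1

**Part (i).** The next lemma is a form of the tangle matroid of Robertson and Seymour (1991). A proof is in the appendix.

**Lemma 1.** *Let $U$ be $(\rho+1)$-linked, and let $B$ meet $\beta_U(Z)$ whenever $|Z|<\rho$. Then $B$ contains a well-linked set of size $\rho$ that agrees with $U$ to order $\rho/3$.*

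**Proposition 2.** *One can compute in time $2^{\mathrm{poly}(h)}n^{O(1)}$ an invariant family of well-linked sets of size $3r$, called anchors, such that every $(3r+1)$-linked set agrees with an anchor to order $r$.*

*Proof.* Put $\rho=3r$. A *region* is a connected set with fewer than $\rho$ neighbors. We compute an invariant family of sets of size $2^{\mathrm{poly}(h)}$, called *cores*. The anchors are the well-linked $\rho$-subsets of the cores.

We first define a tree rooted at a connected set $C$. If $C$ is a region, mark $N(C)$ in each possible order and run 3-WL on $G[N[C]]$. For each order take the first color class in $C$ of size at most $t$, and let $\sigma(C)$ be the union of these classes. If there is no such class, $C$ is a leaf. If $C$ is not a region, put $\sigma(C)=\emptyset$.

Let $\mathcal M$ be the family of maximal regions in $C\setminus\sigma(C)$. For $C_0\in\mathcal M$ put

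$$B(C_0)=N(C_0)\cup\bigcup_{C_1\in\mathcal M}\big(N(C_1)\cap C_0\big).$$

Record $N(C)\cup\sigma(C)$ and all sets $B(C_0)$ as cores. The children of $C$ are the components of the graphs $G[C_0]-B(C_0)$.

If $N(C_1)$ meets $C_0$, then $C_1$ meets $N[C_0]$, and $C_1\not\subseteq C_0$ by maximality. So $C_1$ meets $N(C_0)$, and (R4) gives $|B(C_0)|\le\rho+\rho^24^\rho$. This also bounds the neighborhoods of the children. All children are components of the single graph $G[C]-\sigma(C)-\bigcup_{C_1\in\mathcal M}N(C_1)$, and they are proper subsets of $C$. The tree therefore has $O(n)$ nodes.

To choose the roots, form an outer forest whose roots are the components of $G$. At a node $A$, let $F(A)$ be the first class of $G[A]$ with the property in (R5). The children of $A$ are the components of $G[A]-F(A)$. For each node $A$, each $v\in F(A)$ and each maximal region $C_0\subseteq A$, record the core $N(C_0)\cup\{v\}$ and grow a tree from every component of $G[C_0]-v$. All of this is invariant and meets the time bound.

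Now let $U$ be $(\rho+1)$-linked, and call the regions $\beta_U(Z)$ with $|Z|<\rho$ *big*. By Lemma 1 it suffices to find a core meeting every big region. Suppose there is none. Any two big regions intersect. So if a set $C$ contains a big region and a core $B$ contains $N(C)$, then some component of $G[C]-B$ contains a big region.

Let $A$ be a deepest outer node containing a big region, and pick $v\in F(A)$. By the last observation, some root $C\subseteq A\setminus\{v\}$ contains a big region. From any node of its tree containing a big region we can pass to a child containing one, unless that node is a region with no small class. So we reach such a region $C$. It meets $F(A)$ by the choice of $A$.

Mark all of $A\setminus C$ and run 3-WL on $G[A]$. Marked vertices outside $N[C]$ give no further information about $C$, so all classes in $C$ have more than $t$ vertices. By induction, this coloring refines every stage of the process in (R5) started at $v$. That process therefore marks no vertex of $C$, a contradiction. ∎

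**Part (ii).** From now on, two anchors *agree* if they agree to order $r$. A set $B$ with $|N(B)|<r$ contains either more than two thirds of an anchor $X$ or less than one third. In the first case we say that $B$ *holds* $X$.

Let $X,X'$ be anchors that disagree. Among the sets holding $X$ but not $X'$, call those with the fewest neighbors *optimal* for $(X,X')$. Let $B(X,X')$ be a smallest optimal set. It is connected, and it is found with $2^{O(r)}$ minimum cut computations. We claim:

$$\text{If $A$ is optimal for $(X,X')$, $A$ holds $Y$, and $B=B(Y,Y')$ does not hold $X'$, then $B\subseteq A$.}\tag{3}$$

Indeed, $A\cup B$ contains more than two thirds of $X$ and less than two thirds of $X'$, so $|N(A\cup B)|\ge|N(A)|$. By (1), $|N(A\cap B)|\le|N(B)|$. The set $A\cap B$ contains more than a third of $Y$, so it holds $Y$, and it does not hold $Y'$. Thus $A\cap B=B$. In particular, $B(X,X')$ is unique and lies in every optimal set for $(X,X')$.

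A *domain* is a component of $G$ or a set $B(X,X')$. The next lemma is an uncrossing argument in the style of Gomory and Hu (1961).

**Lemma 2.** *If a domain $A$ holds an anchor, then it holds an anchor $X$, called a center, such that $B(Y,X)\subsetneq A$ for every anchor $Y$ held by $A$ that disagrees with $X$. The maximal ones among these sets $B(Y,X)$ are pairwise disjoint and non-adjacent.*

*Proof.* If $A$ is a component, every anchor it holds is a center. So let $A=B(X_0,X')$. On the anchors held by $A$, draw an arc $X\to Y$ when they disagree and $B(Y,X)$ holds $X'$. By (3), a sink is a center. The inclusions are strict because $B(Y,X)$ does not hold $X$.

Suppose there is a directed cycle. Choose an arc $X_1\to X_2$ on it for which $B=B(X_2,X_1)$ has the fewest neighbors. The cycle has an arc $X_3\to X_4$ such that $B$ holds $X_3$ but not $X_4$. Then $V(G)\setminus N[B]$ is optimal for $(X_4,X_3)$, so it contains $B(X_4,X_3)$. It does not hold $X'$, which contradicts the arc $X_3\to X_4$. So a sink exists.

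Let $B_i=B(Y_i,X)$ for $i=1,2$. If $B_1$ holds $Y_2$, then $B_2\subseteq B_1$ by (3), and symmetrically. Otherwise $B_1\setminus N[B_2]$ contains more than a third of $Y_1$, and $B_2\setminus N[B_1]$ contains more than a third of $Y_2$. By (2), one of these two sets has no more neighbors than the $B_i$ containing it. It therefore equals that $B_i$. ∎

**Part (iii).** Fix a domain $A$ and an ordered center $X$. Let $B_1,\dots,B_\ell$ be the maximal sets of Lemma 2. Let $S$ be given by Theorem 4, and put $D=\mathrm{cl}(X\cup S)$. If $A$ holds no anchor, put $X=S=D=\emptyset$ and $\ell=0$.

Call the components of the graphs $G[B_i]-D$ *leaves*. The *torso* is obtained from $G[A]-D$ by deleting each leaf and making its neighbors a clique.

**Lemma 3.** *The torso has treewidth $\mathrm{poly}(h)$.*

*Proof.* Let $H$ be obtained from $G[A]-D$ by contracting each leaf. The contracted vertices are pairwise non-adjacent and have degree less than $r$, so it suffices to bound the treewidth of $H$. If it exceeds a suitable multiple of $r$, then (R2) and Lemma 1 give a well-linked set of size $9r+3$ in $H$. Replace each contracted member by a vertex of its leaf. This gives a well-linked set $U\subseteq A$ of $G-D$.

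By Proposition 2, $U$ agrees with an anchor $Y$, and $A$ holds $Y$. The leaves inside $B_i$ are isolated vertices of $H-N(B_i)$, so $B_i$ contains fewer than $r$ vertices of $U$. Thus no $B_i$ holds $Y$, and $Y$ agrees with $X$. This contradicts Theorem 4. ∎

Call $B_i$ *special* if it meets $X\cup S$, and put

$$P_0=N(A)\cup\bigcup_{B_i\text{ special}}N(B_i),\qquad P_1=P_0\cup X\cup S.$$

The supports are the sets $P_1\cup N(B_i)$ and the sets $P_1\cup J$, where $J$ ranges over the family that (R6) gives for the torso. We take them for all domains and all ordered centers. This family is invariant and is computed in time $2^{\mathrm{poly}(h)}n^{O(1)}$. Its members have size $\mathrm{poly}(h)$, so each accounts for at most $2^{\mathrm{poly}(h)}n^3$ selected tuples.

**Part (iv).** Let $\approx$ be a back-and-forth relation. Let $\bar p$ enumerate a subset $P$ of a support, and let $\bar p\approx\bar p'$. Any three vertices may be appended to $\bar p$. This has two standard consequences.

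First, if $\bar pu\approx\bar p'u'$, then $u$ and $u'$ receive the same color when $\bar p$ and $\bar p'$ are marked. This follows from (E2) by induction on the rounds of refinement. So colors define a bijection $\varphi:\mathrm{cl}(P)\to\mathrm{cl}(P')$, and by (E1) it is a partial isomorphism.

Second, let $E\subseteq\mathrm{cl}(P)$ and $\bar pvu\approx\bar p'wu'$. Induction on the length of a path shows:

$$v,u\text{ are connected in }G-E\iff w,u'\text{ are connected in }G'-\varphi(E).\tag{4}$$

Let $C$ be connected with $N(C)\subseteq\mathrm{cl}(P)$. Call $(P,C)$ *solved* if the following holds whenever $v\in C$ and $\bar pv\approx\bar p'w$. Let $C'$ be the component of $w$ in $G'-\varphi(N(C))$. Then $\varphi|_{N(C)}$ extends to a feature preserving isomorphism from $G[N[C]]$ to $G'[C'\cup\varphi(N(C))]$ that sends $v$ to $w$.

We have three rules, in which $P\subseteq P^+$ are subsets of a support.

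*Forget.* If $(P,C)$ is solved, so is $(P^+,C)$. This is immediate from (E1).

*Split.* Let $N(C)\subseteq\mathrm{cl}(P)$ and $E\subseteq\mathrm{cl}(P^+)$. If $(P^+,C_1)$ is solved for every component $C_1$ of $G[C]-E$, then $(P,C)$ is solved.

To see this, extend $\bar pv\approx\bar p'w$ to $P^+$ by (E2), which also extends $\varphi$. Take the bijection $f$ for one more vertex. By (4) it maps $C$ onto $C'$, and it equals $\varphi$ on $E$. For $u\in C\setminus E$, the hypothesis and (4) give an isomorphism from the component of $u$ in $G[C]-E$ to the component of $f(u)$ in $G'[C']-\varphi(E)$. It sends $u$ to $f(u)$ and equals $\varphi$ on the neighbors. So components of each isomorphism type over $\varphi$ cover equally many vertices on the two sides, and hence are equally numerous. Match them, with the component of $v$ going to that of $w$ if $v\notin E$, and glue the isomorphisms.

*Descend.* Let $(N(B),B)$ be solved, with $N(B)\subseteq P$ and $P\cap B=\emptyset$. Then $(P,C)$ is solved for every connected $C\subseteq B$ with $N(C)\subseteq\mathrm{cl}(P)$.

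Indeed, take the isomorphism on $N[B]$ sending $v$ to $w$. By (4), the image of $B$ avoids $P'$. By induction on the rounds, the isomorphism preserves the colors obtained by marking $\bar p$ and $\bar p'$. So it equals $\varphi$ on $N(C)$, and its restriction to $N[C]$ is as required.

We now show by induction on $|A|$ that $(N(A),A)$ is solved for every domain $A$. Use the notation of Part (iii). Split with $P^+=E=P_0$. Each special $B_i$ is one of the components, and is solved by induction and Forget. Split every other component with $P^+=P_1$ and $E=D$. It remains to solve $(P_1,C)$ for connected sets $C\subseteq A\setminus D$ that avoid the special $B_i$ and satisfy $N(C)\subseteq\mathrm{cl}(P_1)$.

Root a tree decomposition of the torso whose bags lie in the family from (R6). Attach each leaf, together with its neighbors in the torso, below a bag containing those neighbors. This is a tree decomposition of $G[A]-D$. For a node, let $J$ be the intersection of its bag with its parent's, with $J=\emptyset$ at the root. We claim that $(P_1\cup J,C)$ is solved whenever $C$ is a connected set that

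- lies in the bags of the node's subtree,
- avoids $J$ and the special $B_i$, and
- has $N(C)\subseteq\mathrm{cl}(P_1)\cup J$.

At a leaf inside $B_i$, add $N(B_i)$ by Split with $E=\emptyset$, and then Descend. At any other node, add its bag and Split along it. Every resulting component lies below a child, and is solved by the claim for that child and Forget. The claim at the root completes the induction.

In particular $(\emptyset,C)$ is solved for every component $C$ of $G$. The counting argument of Split, applied to the empty tuples, gives $G\cong G'$. This proves Proposition 1. ∎

### 3.2. From separation to approximation

*Proof of Theorem 1.* Sparse networks can be run in parallel. They can also apply an MLP at every tuple, and so approximate any continuous function of their channels.

Suppose all networks give the same output on $G$ and $G'$. Call two selected tuples equivalent if they have the same length and all channels of all networks agree on them. There are finitely many classes, and a network can approximate their indicator functions. The initial channels, and the three maps of Definition 3 applied to these indicators, give (E1) and (E2). So $G\cong G'$ by Proposition 1.

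On a compact set, the uniform closure of the networks is an algebra containing the constants, and it separates orbits. The Stone–Weierstrass theorem finishes the proof. ∎

*Proof of Theorem 2.* Compute the selected tuples of both graphs. Partition refinement finds the largest relation satisfying (E1) and (E2) in time polynomial in their number. An isomorphism gives such a relation, because the policy is invariant. So by Proposition 1, the graphs are isomorphic exactly when the empty tuples are related. ∎

### 3.3. Examples

**Surfaces, crossings and global nodes.** Graphs of genus $g$, and graphs drawn in the plane with $g$ crossings, exclude $K_h$ for $h=O(\sqrt g+1)$. Adding $j$ vertices with arbitrary neighborhoods, such as the virtual nodes used in graph learning, raises $h$ by at most $j$. Theorem 1 covers all these families with the same exponent of $n$.

**Growing minors.** The number of entries stays polynomial in $n$ for $h\le(\log n)^c$, where $c>0$ is an absolute constant. By Theorem 3, dense universal networks have superpolynomial size as soon as $h\to\infty$.

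## 4. A lower bound for dense networks

This bound follows directly from known results.

*Proof of Theorem 3.* For every $k$, Cai, Fürer and Immerman (1992) give two non-isomorphic cubic graphs on $O(k)$ vertices that $k$-WL does not distinguish. For a suitable $k=\Omega(h^2)$ they have fewer than $\binom h2$ edges, and so no $K_h$ minor. Pad both with isolated vertices. Dense networks of order $k$ take equal values on them (Geerts, 2020), whereas some continuous invariant function does not. ∎

## 5. Rigidity under first order message passing

This section proves Theorem 4. The idea is that a path through non-singleton classes has two disjoint copies, so that another path can cross it. Many such crossings attached to a wall produce a clique minor.

### 5.1. Lifting

Fix an equitable partition of a $K_h$-minor-free graph $G$. Its *quotient* $Q$ has the classes as *nodes*, two being adjacent when an edge joins them. A node is *fixed* if it is a singleton, and we identify it with its vertex. The preimage in $G$ of a subgraph or node set $H$ is written $\tilde H$. We use three facts.

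**(L1)** A tree in $Q$ lifts to $G$ through any prescribed vertex of one of its nodes. Hence a connected subgraph containing a fixed node has a connected preimage.

**(L2)** Suppose a family of walks visits each node $A$ at most $|A|$ times in total. Lift each walk at random from a uniform starting vertex. By equitability the lift is uniform at every step, so we get a fractional flow with load at most one on every vertex. It is an average of integral flows. In particular the preimage contains as many disjoint paths as there are walks. They have the same starting and ending nodes, possibly paired differently.

**(L3)** Let $T\subseteq Q$ be a tree with four leaves, and suppose the path between its branch nodes, which may be a single node, has no fixed node. Then every pairing of the leaves is realized by two disjoint paths in $\tilde T$. Indeed, the central path has two disjoint lifts by (L2), and each leg can be attached to either one by (L1). A pairing not obtained in this way is realized by disjoint paths of $T$ itself.

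The next lemma adapts the disjoint trees argument of Grohe, Neuen and Wiebking (2023). Lemmas 4–7 are proved in the appendix.

**Lemma 4.** *Let $T\subseteq Q$ be a tree whose nodes all have size more than $4d^2\tau$. Then $Q-T$ has fewer than $d$ disjoint paths from neighbors of $T$ to nodes of size at most $\tau$.*

### 5.2. Grounded sets

A wall in $Q$ is *rooted* if every path in it between two nodes of degree three has a fixed internal node. By (L1), a rooted wall lifts to a wall in $G$.

A *patch* of size $m$ is the part of a wall in $m$ consecutive rows and $m$ consecutive inner columns, with each column prolonged upward to a *port*. The port is the first node of the column above the patch's top row. In a rooted wall we take the first fixed node instead. The *body* is the patch without its ports.

**Lemma 5.** *Let $W$ be an $R$-wall in a graph with positive integer vertex capacities, where ports have capacity one and $p\ll R$. Suppose a set $U$ meets $\beta_W(Z)$ for every $Z$ of capacity less than $2p$. Then for some patch of size $2p$ there are $p$ paths from $U$ to distinct ports that avoid the body and respect the capacities.*

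**Definition 5.** Let $I\subseteq Q$. An ordered set $X$ of fixed nodes of $I$ is *grounded outside $I$* if $G$ has a minor model of the grid with $h+1$ rows and $|X|$ columns, whose top branch sets contain the vertices of $X$ in order, and which has no other vertex in $\tilde I$. The members of $X$ are called *terminals*.

A *switch* is a family of at least $\kappa=4h^2+2$ disjoint paths in $\tilde I$ that meet $X$ exactly in their endpoints and satisfy two conditions. All starts lie to the left of all ends, and the path with the rightmost start does not have the leftmost end.

**Lemma 6.** *If $X$ is grounded outside $I$, there are no $4h^3$ disjoint switches on pairwise disjoint intervals of $X$.*

**Lemma 7.** *Let $m\ll R$, and let $Q$ contain a rooted $R$-wall $W_0$.*

*(a) The edges of $Q$ cannot be given positive multiplicities so that every node $A$ has even degree at most $2|A|$.*

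*(b) If $W$ is an $R$-wall in $Q$ without fixed nodes, then $W_0$ and $W$ have disjoint $m$-subwalls.*

We now derive two restrictions on what can be attached to a grounded set.

**Proposition 3.** *There is $p_0=\mathrm{poly}(h)$ such that the following hold whenever $X$ is grounded outside $I$.*

*(a) For every $p_0$-wall $W\subseteq I$ without fixed nodes, there is a set $Z$ of fewer than $p_0$ nodes such that $X$ misses $\beta_W(Z)$ in $I$.*

*(b) If a subset of $X$ is $q$-linked in $I$ and $R\ll q$, then $I$ contains a rooted $R$-wall that agrees with this subset to order $R$.*

*Proof.* (a) Otherwise Lemma 5, with unit capacities, gives $(8h^3\kappa)^2$ disjoint paths from $X$ to the ports of a patch. Shorten them so that each meets $X$ once. By the Erdős–Szekeres theorem, $8h^3\kappa$ of them reach their ports in monotone order. Divide these into $4h^3$ consecutive groups of size $2\kappa$.

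Within the columns spanned by one group, join the four middle terminals by a tree that uses the first row. Join the other terminals by $\kappa-2$ nested paths that use lower rows. Lift the nested paths, and use (L3) to join the middle terminals crosswise. Each group gives a switch, contradicting Lemma 6.

(b) By (R2), the subset agrees with a wall $W$ much larger than $Rp_0$. By (a), every $p_0$-subwall of $W$ has a fixed node. Draw inside $W$ an $R$-wall with widely spaced branch nodes, so that each of its edges passes through a $p_0$-subwall of its own. Walls are 2-connected, so each edge can be rerouted inside its subwall through a fixed node. The rows of the new wall lie in disjoint bands of rows of $W$, so the two walls agree to order $R$. ∎

**Proposition 4.** *There is $M=\mathrm{poly}(h)$ such that, if $X$ is grounded outside $I$, then $I$ has no $M$ paths from $X$ to a single node that use each node $A$ at most $|A|$ times.*

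*Proof.* Suppose there are such paths, ending at $b$. Put $c(A)=\max(1,\lfloor|A|/2\rfloor)\ge|A|/3$. By max-flow min-cut, there is an even number $M'\ge M/4$ of paths from $X$ to $b$ that respect $c$, each meeting $X$ only at its start. Let $H$ be their union, and discard the unused terminals. Choose $h\ll q\ll K\ll L\ll M$.

*No subset of $X$ is $q$-linked in $H$.* Otherwise Proposition 3(b) gives a large rooted wall in $H$. Join the terminals in consecutive pairs by new edges. The resulting preimage is a minor of $G$, because $X$ is grounded, and its partition is equitable. Count each old edge once for every path using it. Then every node $A$ has even degree at most $2|A|$, contradicting Lemma 7(a).

*There are many disjoint bundles.* Start with $Z=\{b\}$. While a component of $H-Z$ has more than $L$ terminals, add fewer than $q$ nodes to $Z$ so that each of its parts keeps at most two thirds of them. The components that are split and have a number of terminals in $(L(3/2)^j,L(3/2)^{j+1}]$ are pairwise disjoint. So finally $|Z|\le1+3qM'/L$.

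Stop each path that starts outside $Z$ at its first node $z\in Z$. Assign it to the pair $(C,z)$, where $C$ is the component of its start. A node $z$ occurs in at most $4d^2$ pairs. This follows from its capacity if $|z|\le4d^2$, and from Lemma 4 otherwise. So at least $M'/2$ paths belong to pairs with at least $4h^3K$ paths each.

A component accounts for at most $L$ paths and a node $z$ for at most $4d^2L$. We can therefore greedily choose $4h^3$ such pairs with distinct components and distinct nodes $z$. Their bundles of paths are disjoint. Sweep $X$ from left to right. Whenever an unserved bundle has $K$ terminals in the current interval, give it that interval and begin a new one. Each bundle now has $K$ terminals in an interval of its own.

*Each bundle contains an acyclic family through one node.* Its $K$ terminals are not $q$-linked. So a set $Z'$ of fewer than $q$ nodes separates, in $H$, two sets of at least $K/6$ of them. Comparing medians gives subsets $X_1,X_2$ of these sets, of equal size $\lfloor K/12\rfloor$, with $X_1$ entirely to the left of $X_2$.

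Route $X_1$ to $X_2$ through $z$ inside the bundle, and cancel directed cycles. Every resulting path meets $Z'$. So some $\kappa+1$ of them pass through a common node. They respect $c$, and their union is an acyclic digraph.

*Such a family lifts to a switch.* Let $x$ be its rightmost start. Let $A$ be the first node at which the path from $x$ meets another path. Let $y$ be the last fixed node before $A$ on that other path. Replace the part from $x$ to $A$ by a second copy of the part from $y$ to $A$.

Now $y$ has load two. Every other node has load at most its size, by the choice of $c$. Lift as in (L2), allowing capacity two at $y$. The fractional flow sends at least two units through $A$, so some integral flow in its decomposition uses at least two vertices of $A$.

By acyclicity, this integral flow consists of disjoint paths, except that one of them forks at $y$ into two branches. It reaches all $\kappa+1$ ends. Also by acyclicity, two different paths or branches $P,P'$ visit $A$. Name them so that $P$ ends to the right of $P'$.

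Replace the part of $P$ before $A$ by a lift of the original path from $x$ to $A$. This lift exists by (L1), and before $A$ it meets nothing else. If both branches at $y$ are still present, delete one that is not $P'$. At least $\kappa$ disjoint paths remain, and the path from $x$ ends to the right of $P'$. This is a switch.

We have found $4h^3$ disjoint switches on disjoint intervals, contradicting Lemma 6. ∎

### 5.3. Proof of Theorem 4

Choose

$$p_0,M\ll m\ll q_1\ll R\ll q_2\ll p\ll k_0\ll K\ll q_3\ll r,$$

with $r$ even. We find two disjoint well connected pieces and mark the interface between them. Each piece then grounds the other.

**Step 1: choosing $S$.** Let $Q$ be the quotient after marking $X$. We find disjoint unions of classes $\Omega_1,S,\Omega_2$, with $|S|=\mathrm{poly}(h)$, and sets $X_i\subseteq X\cap\Omega_i$ of size $k_0$, such that:

- $X_i$ is well-linked in $G[\Omega_i]$ for $i=1,2$;
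- there are $k_0$ disjoint paths from $X_1$ to $X_2$, each consisting of a path in $\Omega_1$, one vertex of $S$, and a path in $\Omega_2$.

A *cluster* is a component of the subgraph of $Q$ induced by the nodes of size at least $K$. Let $Q_c$ be $Q$ with each cluster contracted.

*Case 1: no set of fewer than $q_3$ nodes of $Q_c$ separates two subsets of $X$ of size $r/2$.* Then $X$ is $q_3$-linked in $Q_c$. By (R2) and Lemma 5, there are $2k_0+2$ disjoint paths from $X$ to the ports of a patch. Let $X_1$ be the starts of the $k_0$ leftmost paths and $X_2$ the starts of the $k_0$ rightmost ones.

Clusters are pairwise non-adjacent. So each of the first $k_0$ rows has a node of size less than $K$ strictly between the columns of $X_1$ and those of $X_2$. Let $S$ be the union of these $k_0$ nodes. Let $\Omega_1$ consist of the paths and columns of $X_1$, and the parts of these rows to the left of $S$. Define $\Omega_2$ symmetrically.

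A set of $z<k_0/3$ vertices misses one of the rows, and touches the path or column of at most $z$ terminals. With (L1) this gives the first property. Nested paths along the rows give the second.

*Case 2: such a separating set exists.* Since $X$ is well-linked, $G$ has $r/2$ disjoint paths between the two subsets. So $Q_c$ has an acyclic integral flow of value $r/2$ between them that uses each uncontracted node $A$ at most $|A|$ times. Some separating node carries at least $r/(2q_3)$ paths, and it must be a cluster $Y$. Keep only these paths.

Each path has an *entry* into $Y$ and an *exit* from it, through nodes of size less than $K$. Take a spanning tree $T$ of $Y$. Root it at a node whose deletion leaves at most half of the exits in each component. Let $T_0$ be the subtree of nodes that have at least $K$ entries at or below them.

Each component of $T-T_0$, and each node from which paths enter, accounts for fewer than $K$ entries. So a greedy choice gives $d$ disjoint paths from neighbors of $T_0$ to nodes of size less than $K$. By Lemma 4, some $b\in T_0$ has size at most $4d^2K$. Put $S=b$.

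The components of $T-b$ can be divided into one group with $K$ entries and another with $K$ exits, where attachments at $b$ count for both. If $b$ is not the root, take the components below and above $b$. If it is the root, form two groups with at least a quarter of the exits each; one of them has at least half of the entries.

We get $K$ paths from $X$ to $b$ and $K$ paths from $b$ to $X$. Expand them arbitrarily inside the other clusters. They respect the class sizes, and by acyclicity the two families share only $b$.

By Lemma 4 with $T=\{b\}$ and $\tau=1$, and Menger's theorem, a set of fewer than $d$ nodes other than $b$ meets all paths of the first family. So $k_0$ of them pass through a node $b_1\ne b$. Let $X_1$ be their starts, and let $\Omega_1$ be the union of their nodes other than $b$. Define $X_2$ and $\Omega_2$ in the same way from the second family.

The second property follows from (L2). For the first, lift the $k_0$ paths at random, backward from one uniform vertex of $b_1$. The expected number of lifts meeting a vertex set $Z$ is at most $|Z|$. So for $|Z|<k_0/3$, some vertex of $b_1$ reaches all but $|Z|$ terminals in $G[\Omega_1]-Z$.

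In both cases $S$ is computed from $Q$ and its class sizes, using minimum cuts and (R2), in time $2^{\mathrm{poly}(h)}n^{O(1)}$. The nodes of $Q$ are canonically ordered, so $S$ is invariant.

**Step 2: a rooted wall.** From now on $Q$ is the quotient after marking $X\cup S$, and $D=\mathrm{cl}(X\cup S)$. The sets $\Omega_i$ are still unions of classes. Let $X_0$ consist of the $k_0$ vertices of $S$ on the paths of Step 1.

By (R2), $G[\Omega_1]$ has a large wall agreeing with $X_1$. Apply Lemma 5 in $G[\Omega_1\cup X_0]$ with $U=X_0$, and shorten the paths so that each meets $X_0$ once. Their starts form a set $X'$ of size $p$ that is grounded outside $I=Q[\Omega_2\cup X']$.

For $|Z|<p$, some component of $\tilde I-Z$ contains all but $2|Z|$ vertices of $X'$. So any two subsets of $X'$ of size at least $p/6$ are joined by $p/12$ disjoint paths in $\tilde I$. If fewer than $q_2$ nodes separated them, one node would receive $M$ of these paths, contradicting Proposition 4. Thus $X'$ is $q_2$-linked in $I$. Proposition 3(b) gives a rooted $R$-wall $W_0$ agreeing with $X'$.

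Let $Z$ be a node set with $|\tilde Z|<R$. By (L1), the preimage of $\beta_{W_0}(Z)$ is a component of $G-\tilde Z$. It contains more than two thirds of $X'$. So does $\beta_X(\tilde Z)$, because $X'$ has disjoint paths to $X_2\subseteq X$. Hence

$$\text{the preimage of }\beta_{W_0}(Z)\text{ is }\beta_X(\tilde Z).\tag{5}$$

**Step 3: the contradiction.** The ports of a patch of $W_0$ are grounded outside the complement of its body in $Q$. Apply Lemma 5 with the class sizes as capacities, together with Proposition 4. For every node $b$ we get a node set $Z_b$ with $|\tilde Z_b|<2M$ and $b\notin\beta_{W_0}(Z_b)$.

Suppose that $U$ is well-linked in $G-D$, has at least $3r$ vertices, and agrees with $X$ to order $r$. For a set $Z$ of fewer than $q_1$ nodes, put $Z^*=\bigcup_{b\in Z}Z_b$. One component of $G-D-\tilde Z^*$ contains all but $2M|Z|$ vertices of $U$. By (5), its image lies in $\beta_{W_0}(Z^*)$. That set avoids $Z$, and so lies in $\beta_{W_0}(Z)$.

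Taking $Z=\{b\}$ shows that each node contains at most $2M$ vertices of $U$. So $U$ meets at least $r/M$ nodes. By the previous paragraph, these nodes are $q_1$-linked in $Q-D$ and agree with $W_0$ in $Q$.

By (R2) and Lemma 7(b), there are disjoint $m$-walls $W'\subseteq Q-D$ and $W_0'\subseteq W_0$ that agree to order $m$. Choose one node from each row of $W'$, and apply Lemma 5 with unit capacities. We get $2p_0$ disjoint paths from distinct rows of $W'$ to ports of a patch of $W_0'$, avoiding its body.

These ports are grounded outside the complement of the body, which contains $W'$. Any set of fewer than $p_0$ nodes misses one of the paths together with its row. This contradicts Proposition 3(a) for a $p_0$-subwall of $W'$. Theorem 4 follows. ∎

## 6. Conclusion

On graphs with no $K_h$ minor, universality forces a tensor order of $\Omega(h^2)$, but it needs only $2^{\mathrm{poly}(h)}n^{O(1)}$ tensor entries. The same selection of entries gives a combinatorial isomorphism test whose running time is singly exponential in $\mathrm{poly}(h)$.

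The result is not yet practical. The polynomial in $h$ is large, and we have not optimized the exponent of $n$. As usual in universality theorems, the depth and the number of channels depend on the target function.

Three questions seem natural. Can the number of entries be made nearly linear in $n$? Is the optimal order quadratic in $h$? Does the selection yield a canonical form within the same time bound?

## A. Proofs

**Proof of Lemma 1.** Write $\beta=\beta_U$. Call $Y$ *free* if it meets $\beta(Z)$ whenever $|Z|<|Y|$. We show that a free set $Y\subseteq B$ with $|Y|<\rho$ can be enlarged.

Among the sets $\beta(Z)$ that have $|Z|\le|Y|$ and miss $Y$, choose a minimal one $C$. Pick $v\in B\cap C$. If $Y\cup\{v\}$ is not free, then another such set $C'$ misses $v$. Since $Y$ is free, $|N(C\cup C')|\ge|Y|$, so $|N(C\cap C')|\le|Y|$ by (1). The set $C\cap C'$ contains more than a third of $U$, so it contains $\beta(N(C\cap C'))$. This contradicts the minimality of $C$.

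So $B$ contains a free set $Y$ of size $\rho$. Let $|Z|<\rho/3$, and suppose that more than $|Z|$ vertices of $Y$ lie outside $\beta(Z)$. Then $Z'=Z\cup(Y\cap\beta(Z))$ has size less than $\rho$ and $\beta(Z')$ misses $Y$, a contradiction. ∎

**Proof of Lemma 4.** Suppose there are $d$ such paths. Prune $T$ to the subtree spanned by their attachment nodes. Call the attachment and branch nodes *key* nodes. There are at most $2d$ of them, and they cut $T$ into segments. Root $T$ at a key node, and direct all segments away from the root. Put $s=4d^2\tau$.

For each $j\le d\tau$ we find $j$-subsets $S_a$ of the key nodes $a$, such that each segment from $a$ to $a'$ has $j$ disjoint lifts from $S_a$ to $S_{a'}$. Suppose we have them for some $j<d\tau$. Working up from the leaves, call $u\in a\setminus S_a$ *good* if, for every child $a'$, there is a good $u'\in a'$ such that the segment has $j+1$ disjoint lifts from $S_a\cup\{u\}$ to $S_{a'}\cup\{u'\}$. Let $\delta_a$ be the fraction of $a$ that is not good.

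Fix a child $a'$. Let $U\subseteq a$ consist of $S_a$ and the vertices for which the condition fails at $a'$. There is no augmenting path from $U\setminus S_a$ to a good vertex. So the maximum flow from $U$ to the good vertices of $a'$ is at most $j$.

The uniform flow of value $s$ along the segment is feasible. It sends at least $s(|U|/|a|-\delta_{a'})$ from $U$ to good vertices. Hence $|U|/|a|\le\delta_{a'}+j/s$. At a leaf, $\delta_a\le j/s$. Summing over segments and leaves gives $\delta_{\rm root}\le3dj/s<1$. A good vertex at the root extends all the sets by one.

We obtain $d\tau$ disjoint lifts of $T$. The preimage of each of the $d$ paths has at most $\tau$ components, and every lift is adjacent to one of them. Contract the lifts and these components. The resulting minor has at most $2d\tau$ vertices and at least $d^2\tau$ edges, contradicting (R1). ∎

**Proof of Lemma 5.** Take $2p+1$ patches of size $2p$ in the lower half of $W$, lying in disjoint vertical strips. Suppose none of them works. Then for each $j$, some set $Z_j$ of capacity less than $p$ separates $U$ from the ports of patch $j$ once its body is deleted. Each $Z_j$ meets fewer than $p$ strips. So there are $i\ne j$ such that $Z_i$ misses strip $j$ and $Z_j$ misses strip $i$.

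The set $Z=Z_i\cup Z_j$ misses a column of strip $i$. By the hypothesis, some path from $U$ to patch $i$ avoids $Z$. Take a shortest path avoiding $Z$ from $U$ to either of the two patches. By symmetry, assume it ends in patch $i$.

Continue inside strip $i$ to a row in the upper half that avoids $Z_j$. Follow that row, and go down a column of strip $j$ that avoids $Z_j$ to its port. This walk avoids both $Z_j$ and the body of patch $j$, a contradiction. ∎

**Proof of Lemma 6.** This is a variant of the usual construction of a clique minor from a wall with many crosses (Robertson and Seymour, 1995). Let $h$ paths, called *tokens*, travel from left to right along the lower $h$ rows of the grid. Number these rows $1,\dots,h$ from the top.

Any $j\le h$ paths of a switch can be used to permute the top $j$ tokens. These tokens climb to the starts, with the top token at the leftmost start. They return from the ends, with the leftmost end going down to row $j$. Nested paths preserve the order, and pairwise crossing paths reverse it.

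In a switch, let $P$ have the rightmost start and $P'$ the leftmost end. Among the other paths, $h^2$ have their ends on the same side of the end of $P$ and their starts on the same side of the start of $P'$. By the Erdős–Szekeres theorem, $h$ of these are pairwise crossing or pairwise nested. So the switch has one of four types, and can perform the stated operation for any $j\le h$.

1. The $h$ paths cross pairwise. We can reverse the top $j$ tokens.
2. They are nested and end to the left of the end of $P$. Using $P$, we can move token $j$ to the top.
3. They are nested and start to the right of the start of $P'$. Using $P'$, we can move the top token to row $j$.
4. They are nested and enclose both $P$ and $P'$. Using both, we can exchange tokens $j-1$ and $j$.

Some $h^3$ switches have the same type. For each type, $h$ operations bring any two given tokens to consecutive rows, where a grid edge joins them. Doing this for all pairs makes the tokens the branch sets of a $K_h$ minor, a contradiction. ∎

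**Proof of Lemma 7.** Lift $W_0$ to $G$ and apply (R3). Let $Z$ be the set of nodes containing the deleted vertices. Inside the flat subwall choose many disjoint subwalls of size $4m+20$ whose images avoid $Z$. Call these images *cells*.

The *interior* $C$ of a cell is the component of $Q-Z$, with the cell's perimeter deleted, that contains the rest of the cell. By (L1), $\tilde C$ is connected, so it lies in the compass of the lifted cell. Hence the interiors are pairwise disjoint.

Divide the perimeter of a cell into its four *sides*, assigning one corner to each. A *cross* is a pair of disjoint paths in $G$ that join the preimages of opposite sides and have all internal vertices in $\tilde C$.

No cell has a cross. Indeed, the preimage of a side is connected. So each end of a cross can be continued inside it to a first vertex of the lifted perimeter, and then along the perimeter to the corner. This would give disjoint paths between opposite corners in the compass.

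*(a)* Suppose such multiplicities exist. A node of $Z$ is adjacent to at most $8d^2$ interiors. This follows from its degree if its size is at most $4d^2$, and from Lemma 4 otherwise. Choose a cell whose interior $C$ is not adjacent to $Z$, and let $A$ be a central node of degree three in it.

We claim there are four edge-disjoint paths from $A$ through $C$, one to each side. Contract each side, direct all its edges into it, and join it to a sink by one arc. Consider a cut with $A$ on the source side. The wall gives three edge-disjoint paths from $A$ through $C$ to any one side.

- If no side is on the source side, the cut has size at least three. Its size is even, because all degrees are even.
- If some but not all sides are on the source side, the cut contains three edges and a sink arc.
- If all four are, it contains four sink arcs.

So every cut has size at least four, which proves the claim. Take the four paths to form an acyclic flow. Every node $B\ne A$ of $C$ lies on at most $|B|$ of them, and $|A|\ge2$.

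Let $A'$ be the last node in topological order that lies on two of the paths, say paths 1 and 2. Their tails after $A'$ meet no other path. Walk back from $A'$ to $A$ along paths 1 and 2, and continue along paths 3 and 4. By (L2), there are two disjoint paths from $A'$ to sides 3 and 4 that avoid the preimages of the tails. Either tail lifts from either starting vertex. This realizes both pairings in which sides 1 and 2 are not partners.

For the last pairing, lift a simple path from side 3 to side 4 inside the union of paths 3 and 4. It uses at most one vertex of $A'$. Lift both tails from another vertex of $A'$. So all three pairings occur, and one of them is a cross, a contradiction.

*(b)* Choose an $m$-subwall $W'$ of $W$ that avoids $Z$, and fix a cell. Its *middle* is the subwall obtained by dropping five rows or columns on each side. If $W'$ misses the middle, we are done. Otherwise let $Y$ be a component of $W'[C]$ that meets the middle.

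We claim that $Y$ meets at most three inner rows and at most three inner columns of the cell. Suppose it meets four rows; the case of columns is the same. Contract each side to a vertex. Any three vertices outside $Y$ miss one of these rows, some inner column and some side, and so do not separate $Y$ from the sides. By Menger's theorem, there are four paths through $C$ from $Y$ to distinct sides, disjoint outside $Y$. Together with a subtree of $Y$ they form a tree as in (L3). This gives a cross, which proves the claim.

Next, $Y$ is not adjacent to a side. Suppose it is adjacent to the top; the other sides are symmetric. Some inner row above the middle misses $Y$. There is a path from the top into $Y$, on to the middle, and down the wall to the bottom, that avoids this row. Lifts of this path and of the row form a cross.

Since $W'$ is connected and avoids $Z$, it follows that $W'=Y$. The cell has $m$ consecutive inner rows and $m$ consecutive inner columns that miss $Y$. They span an $m$-subwall of $W_0$ disjoint from $W'$. ∎
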